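# Principal Components of a Robust Covariance or Correlation Matrix: How Small Can the Influence Functions Be at the Normal Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal component analysis reports a covariance or correlation matrix together with its eigenvalues and eigenvectors. This paper determines how small the gross-error sensitivities of all these quantities can be made simultaneously. The setting is that of regular estimators at $p$-variate normal distributions with distinct eigenvalues. Each sensitivity is standardized by the classical asymptotic standard deviation, and eigenvectors are treated coordinatewise in the population eigenbasis. Affine equivariant estimators cannot do better than $(p+2)/2$. Without affine equivariance, the best worst-case value for the covariance matrix is $2\log p+O(\log\log p)$. It is reached by a high breakdown estimator whose efficiency tends to one as $p$ grows. For correlation matrices whose eigenvectors have at least three nonzero components, the best order is again $\log p$. There, $2\log p+O(\log\log p)$ is the smallest worst-case sensitivity of the correlation coefficients which is compatible with any uniform bound for the principal components.

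## 1 Introduction

Principal component analysis (PCA) is often protected against outliers by applying it to a robust estimate of the covariance or correlation matrix. Croux and Haesbroeck (2000) obtained the influence functions and efficiencies of this method for affine equivariant scatter estimators. They found that the influence on an eigenvector or on a correlation coefficient equals the classical one, multiplied by a weight depending only on the Mahalanobis distance. Their simulations judged each estimator on the correlation coefficients, the eigenvalues and the eigenvectors, and favoured S-estimators.

This paper asks how far the influence on these three kinds of output can be reduced. Under affine equivariance the gross-error sensitivity for shape is governed by a single index (Kent and Tyler 1996, Salibián-Barrera et al 2006, Lopuhaä 2024), which grows at least linearly with the dimension $p$.

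Other methods concentrate on one part of the output. Estimators computed from pairs of variables (Gnanadesikan and Kettenring 1972, Croux and Dehon 2010) give entries whose sensitivity does not depend on $p$. Devlin et al (1981) observed by simulation, however, that multivariate estimators are more effective for the principal components, in particular near a singularity. Positive definiteness can be obtained by an orthogonalization (Maronna and Zamar 2002), or by transforming the variables at the cost of Fisher consistency (Raymaekers and Rousseeuw 2021). Spherical and projection pursuit methods (Locantore et al 1999, Croux and Ruiz-Gazen 2005, Leyder et al 2023) aim directly at the eigenvectors.

The general theory of bounded influence (Hampel et al 1986, Chapter 4, Rieder 1994) characterizes optimal estimators by implicit equations. He and Simpson (1993) showed that locally linear estimators suffer from the dimension when the bias of the whole parameter vector is measured. The best simultaneous bound for the individual numbers reported by a PCA appears not to have been determined, even in order of magnitude.

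Two results are proved here, for regular estimators at normal distributions with distinct eigenvalues. The first is a construction which lowers all the standardized sensitivities from order $p$ to order $\log p$. It keeps the breakdown point of an S-estimator, and its efficiency tends to one with $p$. The second is a matching lower bound. If the sensitivity of the principal components is bounded over the model by any finite number, which may depend on $p$, then somewhere in the model an entry of the matrix has sensitivity at least $2\log p-O(\log\log p)$. No equivariance or efficiency is assumed, and the constant 2 is sharp. In the correlation case, matrices having an eigenvector with fewer than three nonzero components are left out of the model.

Several tools are borrowed. Clipped scores and one-step corrections are standard (Hampel et al 1986, Rieder 1994). Repairing one truncation by another resembles the method of Lyubarskii and Vershynin (2010). The lower bound uses an idea from the study of random polytopes, namely that the extent of the convex hull of random points is governed by large deviation probabilities (Gluskin 1989, Dyer et al 1992).

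Section 2 treats the covariance matrix and Section 3 the correlation matrix. The example behind the lower bounds is described in Section 4, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Sensitivity of PCA based on the Covariance Matrix

Let $F=N_p(\mu,\Sigma)$ with $p\ge3$. In this Section, $\Sigma$ is called *admissible* if its eigenvalues $\lambda_1>\dots>\lambda_p>0$ are distinct. The corresponding eigenvectors are $v_1,\dots,v_p$. The letter $c$ denotes positive absolute constants. Constants implied by $O(\cdot)$ are also absolute, except in the proof of Lemma 2.

The influence function of a scatter functional $C$ is
$$\mathrm{IF}(x,C;F)=\lim_{\varepsilon\downarrow0}\frac{C((1-\varepsilon)F+\varepsilon\Delta_x)-C(F)}{\varepsilon},$$
where $\Delta_x$ is the point mass at $x$. With $z=\Sigma^{-1/2}(x-\mu)$, it will be written as
$$\mathrm{IF}(x,C;F)=\sqrt2\,\Sigma^{1/2}\Psi(z)\Sigma^{1/2}.\tag{2.1}$$
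The classical functional Cov corresponds to $\Psi=Q$, where $Q=(zz^t-I)/\sqrt2$. Symmetric matrices carry the inner product $\langle A,B\rangle=\mathrm{tr}(AB)$ and its norm $\|\cdot\|$. Then $E\,Q=0$ and $E\langle A,Q\rangle\langle B,Q\rangle=\langle A,B\rangle$.

The functional $C$ is called *regular* at $F$ if $C(F)=\Sigma$, its influence function exists and is square integrable, and
$$E\,\Psi=0,\qquad E[\langle B,Q\rangle\Psi]=B\quad\text{for every symmetric }B.\tag{2.2}$$
These are the usual side conditions of bounded influence theory, which express Fisher consistency to first order (Hampel et al 1986, Chapter 4). Equivalently, $\mathrm{IF}(x,C;F)-\mathrm{IF}(x,\mathrm{Cov};F)$ is orthogonal to constants and to quadratic forms in $x-\mu$.

Let $T$ be a smooth real function of $\Sigma$ with nonzero gradient, and put $\sigma_T^2=E\,\mathrm{IF}(x,T(\mathrm{Cov});F)^2$. By (2.1),
$$\mathrm{IF}(x,T(C);F)/\sigma_T=\langle A_T,\Psi(z)\rangle,\tag{2.3}$$
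where $A_T$ is $\Sigma^{1/2}\nabla T(\Sigma)\Sigma^{1/2}$ scaled to norm one. The *sensitivity* of $T(C)$ is the supremum over $x$ of the absolute value of (2.3). Two summaries are studied:

* $\gamma_E(C,F)$ is the largest sensitivity of an entry $C_{ij}$.
* $\gamma_{PC}(C,F)$ is the largest sensitivity of an eigenvalue $\lambda_{C,j}$ or of an eigenvector coordinate $v_l^tv_{C,j}$, $l\ne j$.

Lemma 3 of Croux and Haesbroeck (2000) gives
$$\mathrm{IF}(x,\lambda_{C,j};F)=v_j^t\,\mathrm{IF}(x,C;F)\,v_j,\qquad v_l^t\,\mathrm{IF}(x,v_{C,j};F)=\frac{v_l^t\,\mathrm{IF}(x,C;F)\,v_j}{\lambda_j-\lambda_l}.\tag{2.4}$$
The gaps between the eigenvalues cancel in the standardization. Hence $\gamma_{PC}$ is also the largest sensitivity of the quantities $v_l^tCv_j$.

The first lemma gives the benchmark for affine equivariant estimators, such as the M, S, MM and reweighted MCD estimators. It follows from a classical argument (cf. Hampel et al 1986, Chapter 5).

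**Lemma 1.** *If $C$ is affine equivariant and regular at $F$, and $\Sigma$ is admissible, then $\gamma_{PC}(C,F)\ge(p+2)/2$ and $\gamma_E(C,F)\ge(p+2)/\sqrt8$.*

To improve on this, start from a location and scatter functional $(t_0,C_0)$ which is Fisher consistent, has an influence function and is $\sqrt n$-consistent at normal distributions. The Biweight S-estimator is an example (Davies 1987, Lopuhaä 1989). Given functions $\Psi_\Sigma$, define
$$C^*(G)=C_0^{1/2}\,g\Big(I+\sqrt2\,E_G\Psi_{C_0}\big(C_0^{-1/2}(X-t_0)\big)\Big)\,C_0^{1/2},\tag{2.5}$$
where $t_0$ and $C_0$ are evaluated at $G$, and $g$ truncates the eigenvalues of a symmetric matrix to $[1/2,2]$. Since $C_0/2\le C^*\le2C_0$, the new estimator inherits the positive definiteness and the breakdown point of $C_0$.

**Lemma 2.** *Suppose that the functions $\Psi_\Sigma$ are even, satisfy (2.2) and are bounded uniformly in $(\Sigma,z)$. Suppose also that, for $\Sigma$ near its true value, they are locally Lipschitz in $(\Sigma,z)$ with a constant growing at most polynomially in $z$. Then $C^*$ is regular at $F$, with influence function (2.1) for $\Psi=\Psi_\Sigma$. For the empirical distribution $F_n$ of a sample $x_1,\dots,x_n$ from $F$,*
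$$\sqrt n\,(C^*(F_n)-\Sigma)=n^{-1/2}\sum_{i=1}^n\mathrm{IF}(x_i,C^*;F)+o_P(1).$$

The functions $\Psi_\Sigma$ will downweight an observation according to its classical influence on the reported quantities. Let $A_1,A_2,\dots$ be the matrices $A_T$ of all quantities entering $\gamma_E$ and $\gamma_{PC}$. There are at most $2p^2$ of them, and the list is left empty when $\Sigma$ is not admissible. Give each the cutoff $h_i=\ell$, where
$$\ell=2\log p+4\log\log p+1.$$
For a weight $w(z)\in[0,1]$, let $K_w$ be the operator $B\mapsto E[(1-w)\langle B,Q\rangle Q]$. Put
$$w_1=1\Big/\max\Big\{1,\ \frac{\|Q\|}{10p},\ \max_i\frac{|\langle A_i,Q\rangle|}{h_i}\Big\},\qquad w_2=1\Big/\max\Big\{1,\ \frac{\|Q\|}{10p},\ \max_i\frac{|\langle K_{w_1}A_i,Q\rangle|}{h_0}\Big\},$$
with $h_0$ a sufficiently large absolute constant, and
$$\tilde\Psi=w_1Q+w_2\,K_{w_1}(\mathrm{Id}-K_{w_2})^{-1}Q,\qquad\Psi_\Sigma=\tilde\Psi-E\tilde\Psi.\tag{2.6}$$
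The second term of $\tilde\Psi$ restores consistency while adding only a constant to the sensitivities.

**Theorem 1.** *At every normal $F$ with admissible $\Sigma$, the functional $C^*$ given by (2.5) and (2.6) is regular and asymptotically normal, and*
$$\max\{\gamma_E(C^*,F),\ \gamma_{PC}(C^*,F)\}\le2\log p+4\log\log p+c.$$
*Every smooth function of $\Sigma$ with nonzero gradient is estimated with asymptotic efficiency at least $1-c/\log p$.*

Either sensitivity on its own can be bounded independently of $p$. For $\gamma_E$, apply a fixed bivariate affine equivariant estimator with bounded influence to each pair of variables, and a univariate one to each variance. For $\gamma_{PC}$, let $\xi_j=v_j^tz$ and use Lemma 2 with
$$\sqrt2\,v_j^t\Psi v_l=\psi_1(\xi_j)\psi_1(\xi_l)\quad(j\ne l),\qquad\sqrt2\,v_j^t\Psi v_j=\psi_2(\xi_j).$$
Here $\psi_1$ is odd, $\psi_2$ is even, both are bounded and Lipschitz, and $E\xi\psi_1(\xi)=1$, $E\psi_2(\xi)=0$, $E\xi^2\psi_2(\xi)=2$. The main result shows that the two goals conflict.

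**Theorem 2.** *There are absolute constants $c$ and $q_0$ with the following property. Let $0<\eta\le1/2$ and $\Gamma\ge1$, and suppose that*
$$q=\min\Big\{p,\ \Big(\frac{p}{\eta\,\Gamma^2}\Big)^{1/4}\Big\}\ge q_0.$$
*Then there is an admissible $p\times p$ matrix $P$, with unit diagonal and smallest eigenvalue at least $\eta$, such that every functional $C$ which is regular at $F=N_p(0,P)$ satisfies*
$$\gamma_{PC}(C,F)\le\Gamma\quad\Longrightarrow\quad\gamma_E(C,F)\ge(1-\eta)(2\log q-c\log\log q).$$

The matrix $P$ does not depend on $C$, so the bound also holds for estimators designed for this one matrix. Taking $\eta=p^{-3}\Gamma^{-2}$ gives $q=p$, however large $\Gamma$ is. Together with Theorem 1, this proves the next corollary. Suprema in it run over normal distributions with admissible $\Sigma$, and infima over functionals which are regular at all of them.

**Corollary 1.** *As $p\to\infty$,*
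$$\inf_C\ \sup_F\ \max\{\gamma_E(C,F),\gamma_{PC}(C,F)\}=2\log p+O(\log\log p).$$
*The infimum of $\sup_F\gamma_E(C,F)$ subject only to $\sup_F\gamma_{PC}(C,F)<\infty$ has the same expansion.*

Eigenvalues close to zero are not needed for a logarithm to appear. With $\eta=1/2$, the mild requirement $\gamma_{PC}\le p^{1/4}$ already forces $\gamma_E\ge\frac18\log p-O(\log\log p)$.

## 3 Sensitivity of PCA based on the Correlation Matrix

Let $P$ be the correlation matrix of $\Sigma$, and $R$ the correlation functional derived from $C$. Now $\lambda_j$ and $v_j$ refer to $P$. Write $y$ for the vector of standardized variables and $D=\mathrm{diag}(y_1^2-1,\dots,y_p^2-1)$. The classical correlation matrix has the influence function
$$\mathrm{IF}(x,\mathrm{Corr};F)=yy^t-P-\tfrac12(DP+PD)\tag{3.1}$$
(Croux and Haesbroeck 2000, Lemma 2). Define $\gamma_E(R,F)$ from the off-diagonal entries of $R$, and $\gamma_{PC}(R,F)$ from its eigenvalues and eigenvector coordinates. Equation (2.4) holds with $R$ in place of $C$.

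Croux and Haesbroeck noticed that the eigenvectors of $R$ have zero influence function when $p=2$. Such degenerate cases cannot be standardized. Therefore $P$ is called *admissible* here if its eigenvalues are distinct and each eigenvector has at least three nonzero components.

All the required $\sigma_T$ are then positive. Indeed, by (3.1), $v_l^t\mathrm{IF}(x,\mathrm{Corr};F)v_j$ can vanish identically only if $v_jv_l^t+v_lv_j^t$ is diagonal, and this matrix has rank at most two and contains $v_j$ in its range. Almost every correlation matrix is admissible, since the condition on the eigenvectors holds whenever the correlations are nonzero and have distinct absolute values.

**Lemma 3.** *If $C$ is affine equivariant and regular at $F$, and $P$ is admissible, then $\gamma_E(R,F)$ and $\gamma_{PC}(R,F)$ are both at least $(p+2)/2$.*

Apply (2.5) and (2.6) to the new list of quantities. Use the cutoff $h_i=\ell$ for correlation coefficients, and $h_i=\sqrt2(\ell+\sqrt\ell)$ for eigenvalues and eigenvector coordinates. Call the resulting correlation functional $R^*$.

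**Theorem 3.** *At every normal $F$ with admissible $P$, this version of $C^*$ is regular and asymptotically normal, satisfies the efficiency bound of Theorem 1, and gives*
$$\gamma_E(R^*,F)\le2\log p+4\log\log p+c,\qquad\gamma_{PC}(R^*,F)\le2\sqrt2\,\log p+c\sqrt{\log p}.$$

**Theorem 4.** *Theorem 2 remains true with $\gamma_E(R,F)$ and $\gamma_{PC}(R,F)$ in place of $\gamma_E(C,F)$ and $\gamma_{PC}(C,F)$, and with $P$ admissible in the sense of this Section.*

The choice $\eta=p^{-3}\Gamma^{-2}$ again gives a sharp statement. Suprema now run over normal distributions with admissible $P$, and $C$ is regular at all of them.

**Corollary 2.** *As $p\to\infty$, the infimum of $\sup_F\gamma_E(R,F)$ subject to $\sup_F\gamma_{PC}(R,F)<\infty$ equals $2\log p+O(\log\log p)$. The infimum of $\sup_F\max\{\gamma_E(R,F),\gamma_{PC}(R,F)\}$ lies between $(2-o(1))\log p$ and $(2\sqrt2+o(1))\log p$.*

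Theorem 4 also gives a formal counterpart to the observation of Devlin et al (1981). Suppose that a regular method keeps $\gamma_E$ below a constant in all dimensions, as pairwise methods do. Take $q$ to be a sufficiently large constant and $\Gamma=q^{-2}\sqrt{p/\eta}$. For all large $p$ and every $\eta\le1/2$, the method then has $\gamma_{PC}>q^{-2}\sqrt{p/\eta}$ at some $P$ with $\lambda_p\ge\eta$.

## 4 An Unfavourable Correlation Matrix

The same matrix serves for Theorems 2 and 4. It describes many variables driven by a small number of factors, with loadings of irregular signs.

Let $N$ and $m$ be the largest powers of two not exceeding $p/2$ and $q/2$, so that $m\le N$. Put
$$L=\log m,\qquad k=\lceil L^{10}\rceil.$$
Index the first $N$ variables by the vector space $V=\mathbb F_2^{\log_2N}$. Let $W\subset V$ be the subspace spanned by the first $\log_2m$ coordinates. For $a,s\in V$, write $\chi_a(s)=(-1)^{a\cdot s}$. The vectors $v_a=\chi_a/\sqrt N$ form an orthonormal basis of $\mathbb R^N$.

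Let $\Lambda=\{a_1,\dots,a_k\}\subset W$ be the set provided by Lemma 4 below. Choose distinct numbers $\kappa_a$, $a\in V$, with sum one and
$$\frac{1-\eta}{k}\le\kappa_a\le\frac1k\quad(a\in\Lambda),\qquad\frac\eta N\le\kappa_a<\frac{2\eta}N\quad(a\notin\Lambda).\tag{4.1}$$
A small perturbation of $\eta/N+(1-\eta)1_\Lambda(a)/k$ will do. Define
$$P=\begin{pmatrix}P_1&0\\0&P_2\end{pmatrix},\qquad(P_1)_{rs}=\sum_{a\in V}\kappa_a\chi_a(r)\chi_a(s).$$

The block $P_1$ has unit diagonal, eigenvectors $v_a$ and eigenvalues $N\kappa_a$. For $q_0$ large, $k$ of these eigenvalues exceed one, and the others lie in $[\eta,1)$. The block $P_2$ only fills up the dimension. It is any admissible correlation matrix so close to the identity that its eigenvalues fall strictly between these two groups. Then $P$ is admissible in both senses, and $\lambda_p\ge\eta$.

For most vectors $z$ of factor scores, some variables have loadings so well aligned with $z$ that their common part is about $\sqrt{2L}$ standard deviations large. The proof averages the influence function over pairs of such variables, using the weights of the next lemma. For a probability vector $\pi$ on $V$, put $\hat\pi(a)=\sum_s\pi_s\chi_a(s)$.

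**Lemma 4.** *For $m$ large, there are distinct $a_1,\dots,a_k\in W$ and a set $Z\subset\mathbb R^k\setminus\{0\}$ of standard normal probability $1-O(1/k)$ with the following property. For each $z\in Z$ there are a probability vector $\pi$ on $V$ and a number $\beta$, with $\beta^2\ge2L-c\log L$, such that*

*(i) $\hat\pi(a)=0$ for $a\notin W$, and $\max_s\pi_s=O(1/k)$;*

*(ii) $\hat\pi(a_i)=\beta z_i/\|z\|+O(L^2/k)$ for $i=1,\dots,k$;*

*(iii) $\hat\pi(\sum_{i\in I}a_i)=O\big((L/\sqrt k)^{|I|}\big)$ for all $I\subset\{1,\dots,k\}$ with $1\le|I|\le3$.*

## 5 Conclusion

At the normal model, the sensitivities of the estimators studied by Croux and Haesbroeck (2000) can be lowered from order $p$ to order $\log p$, and no further in the worst case. The gain costs nothing in breakdown point, and the loss of efficiency vanishes as $p$ grows. The logarithm comes from protecting the entries and the principal components together. Accepting a lower efficiency would not reduce the leading constant 2.

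The results are infinitesimal, like all results on influence functions. The contamination tends to zero, or $n$ to infinity, with $p$ and $\Sigma$ fixed. The remainder constants have not been optimized and are large in the lower bound, and no claim is made about small samples. Estimators without a regular influence function are not covered. Depth-based estimators, for instance, have contamination bias bounds which are free of the dimension (Chen et al 2018).

The improvement concerns the reported quantities and cannot extend to all linear combinations at once. Indeed, (2.2) gives $E\,z^t\Psi z=p(p+1)/\sqrt2$, so $\sup_z\lambda_{\max}(\Psi(z))\ge(p+1)/\sqrt2$ for every regular functional. Finally, the exact constant in the second statement of Corollary 2 remains open.

## 6 Appendix

**Proof of Lemmas 1 and 3:** By Lemma 1 of Croux and Haesbroeck (2000),
$$\sqrt2\,\Psi=\alpha_C(d)zz^t-\beta_C(d)I,\qquad d=\|z\|.$$
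Condition (2.2) gives $E\,\alpha_C(d)z_1^2z_2^2=1$, that is $E\,\alpha_C(d)d^4=p(p+2)$. Since $Ed^2=p$, it follows that $\sup_d|\alpha_C(d)|d^2\ge p+2$. Comparing two points on the same sphere gives
$$\sup_z|\langle A,\Psi\rangle|\ge(p+2)\{\lambda_{\max}(A)-\lambda_{\min}(A)\}/\sqrt8.$$
For $C_{11}$, the matrix $A_T$ is a projection of rank one. For an eigenvector coordinate of $C$, its nonzero eigenvalues are $\pm1/\sqrt2$. The latter also holds for a correlation coefficient $\rho=P_{ij}$, because (3.1) gives
$$\mathrm{IF}(x,\mathrm{Corr}_{ij};F)=(1-\rho^2)\,\frac{u_+^2-u_-^2}{2},\qquad u_\pm=\frac{y_i\pm y_j}{\sqrt{2(1\pm\rho)}},\tag{6.1}$$
with $u_+$ and $u_-$ independent and standard normal.

For the largest eigenvalue of $R$, the matrix $A_T$ has trace zero by scale invariance. It is congruent to $v_1v_1^t-\lambda_1\mathrm{diag}(v_1v_1^t)$, so it has only one positive eigenvalue. Hence $1=\|A_T\|^2\le2\lambda_{\max}(A_T)^2$. The term in $\beta_C$ drops out, and the sensitivity is at least $(p+2)\lambda_{\max}(A_T)/\sqrt2\ge(p+2)/2$. □

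**Proof of Lemma 2:** For $\theta=(\mu,\Sigma)$, let $\psi_\theta(x)$ be the right side of (2.1) with $\Psi=\Psi_\Sigma$. When $g$ does not truncate, $C^*(G)=C_0+E_G\psi_{(t_0,C_0)}$. In particular $C^*(F)=\Sigma$.

At a parameter $\theta'=(\mu',\Sigma')$, the score for a change $B$ of the covariance matrix is $\langle\Sigma'^{-1/2}B\Sigma'^{-1/2},Q\rangle/\sqrt2$. By (2.2), its product with $\psi_{\theta'}$ has expectation $B$. Moreover, $\psi_{\theta'}$ has mean zero and, being even, is orthogonal to the location score. Expand the normal density in $L^1$ around $\theta'$ and use the boundedness of $\psi_{\theta'}$. This gives
$$E_F\psi_{\theta'}=\Sigma-\Sigma'+O(\|\theta'-\theta\|^2).\tag{6.2}$$

At $F_\varepsilon=(1-\varepsilon)F+\varepsilon\Delta_x$, the initial functional takes a value $\theta_\varepsilon=(\mu_\varepsilon,\Sigma_\varepsilon)=\theta+O(\varepsilon)$. For small $\varepsilon$ no truncation occurs, and
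$$C^*(F_\varepsilon)=\Sigma_\varepsilon+(1-\varepsilon)\{\Sigma-\Sigma_\varepsilon+O(\varepsilon^2)\}+\varepsilon\psi_{\theta_\varepsilon}(x)=\Sigma+\varepsilon\psi_\theta(x)+o(\varepsilon).$$

By the Lipschitz condition, the functions $\psi_{\theta'}$ with $\theta'$ near $\theta$ form a Donsker class and depend continuously on $\theta'$ in $L^2(F)$. For the initial estimate $\hat\theta$, therefore,
$$\sqrt n\,(E_{F_n}-E_F)(\psi_{\hat\theta}-\psi_\theta)=o_P(1)$$
(van der Vaart 1998, Example 19.7 and Lemma 19.24). Together with (6.2) at $\theta'=\hat\theta$, this yields the stated expansion. □

**Proof of Theorems 1 and 3:** If $\|A\|=1$, then $\langle A,Q\rangle$ is distributed as $\sum_ja_j(z_j^2-1)/\sqrt2$ with $\sum_j a_j^2=1$. Hence
$$E\langle A,Q\rangle^4=3+12\sum_j a_j^4\le15,\qquad\Pr\{|\langle A,Q\rangle|>\sqrt2(u+\sqrt u)\}\le2e^{-u}.\tag{6.3}$$
The tail bound is that of Laurent and Massart (2000, Lemma 1). It follows from $\log E\,e^{sa_j(z_j^2-1)}\le s^2a_j^2/(1-2s)$ for $0<s<1/2$, which holds for either sign of $a_j$.

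Each $K_w$ is symmetric, with $0\le K_w\le\mathrm{Id}$. The Cauchy–Schwarz inequality bounds its operator norm:
$$\|K_w\|\le\{15\Pr(w<1)\}^{1/2}.\tag{6.4}$$
Also $\Pr(\|Q\|>10p)\le\Pr(\chi_p^2>13p)\le e^{-4p}$.

*The first weight.* In the covariance case, the variables $\langle A_i,Q\rangle$ are, up to sign, of the forms
$$\frac{y_jy_l-P_{jl}}{(1+P_{jl}^2)^{1/2}},\qquad\xi_j\xi_l,\qquad\frac{\xi_j^2-1}{\sqrt2}.$$
None exceeds $\ell$ in absolute value if all $y_j^2$ and $\xi_j^2$ are at most $\ell-1$. This fails with probability at most $2pe^{-(\ell-1)/2}=2/\log^2p$.

In the correlation case, (6.1) and $\Pr\{(u_+^2+u_-^2)/2>\ell\}=e^{-\ell}$ deal with the coefficients, and (6.3) deals with the other quantities. Some cutoff is exceeded with probability at most $4p^2e^{-\ell}=O(1/\log^2p)$.

In both cases, $K=K_{w_1}$ therefore has norm $\delta\le\min(1,c_1/\log p)$, with $c_1$ absolute.

*The second weight.* Take $h_0=20c_1$ and apply (6.3) with $u=10\log p$. Since $\|KA_i\|\le\delta$,
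$$\Pr(w_2<1)\le4p^{-8}+e^{-4p}\le\frac1{60p^2}.$$
By (6.4), $\|K_{w_2}\|\le1/(2p)$. Thus $J=(\mathrm{Id}-K_{w_2})^{-1}$ exists and $\|J-\mathrm{Id}\|\le1/p$.

*Regularity.* For every symmetric $B$,
$$E[\langle B,Q\rangle\tilde\Psi]=(\mathrm{Id}-K)B+KJ(\mathrm{Id}-K_{w_2})B=B,$$
so $\Psi_\Sigma$ satisfies (2.2). It is even and has norm at most $60p$. Near an admissible matrix, the $A_i$ are smooth in $\Sigma$, up to irrelevant signs. The Lipschitz condition then follows successively for $w_1$, $K$, $w_2$, $J$ and $\Psi_\Sigma$. Lemma 2 therefore applies.

*Efficiency.* For $\|A\|=1$,
$$\langle A,\tilde\Psi-Q\rangle=-(1-w_1)\langle A,Q\rangle+w_2\langle JKA,Q\rangle$$
has $L^2$ norm at most $\sqrt\delta+2\delta\le3\sqrt\delta$. Consequently $|\langle A,E\tilde\Psi\rangle|\le3$. By (2.2),
$$E\langle A,\Psi_\Sigma\rangle^2=1+E\langle A,\Psi_\Sigma-Q\rangle^2\le1+9\delta.$$
In view of (2.3), this is the efficiency bound.

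*Sensitivity.* By the definition of the weights,
$$|\langle A_i,\Psi_\Sigma\rangle|\le w_1|\langle A_i,Q\rangle|+w_2|\langle KA_i,Q\rangle|+w_2\|J-\mathrm{Id}\|\,\|Q\|+3\le h_i+h_0+13.$$
Inserting the cutoffs $h_i$ proves both theorems. □

**Proof of Lemma 4:** The weights are first constructed on the cube $\{-1,1\}^k$ and then transferred to $V$. Define $\tau>0$ and $f$ by
$$\tau^2=2L-18\log k,\qquad f(y)=\{1+e^{-2\tau(y-\tau)}\}^{-1}.$$
Then $|f^{(j)}|\le(2\tau)^jf$ for $j\le3$, and hence $f(y+h)\le e^{2\tau|h|}f(y)$.

The set $Z_0=\{z:\|z\|^2\ge k/4,\ \max_iz_i^2\le L\}$ has normal probability $1-O(1/k)$. Fix $z\in Z_0$ and put $u=z/\|z\|$. Then $\max_i|u_i|\le\zeta$, where $\zeta=2\sqrt{L/k}=O(L^{-9/2})$. Let $\epsilon$ be uniform on $\{-1,1\}^k$, and put $Y=u^t\epsilon$ and $\omega=Ef(Y)$.

*Step 1: a lower bound for $\omega$.* Under the law with density $e^{\tau Y}/\prod_i\cosh(\tau u_i)$, the $\epsilon_i$ are independent with means $\tanh(\tau u_i)$. So $Y$ has mean $\tau+O(\tau^3\zeta^2)$ and variance $1+O(\tau^2\zeta^2)$. The Berry–Esseen error is $O(\sum_i|u_i|^3)=O(\zeta)$. Under this law, the event $\tau\le Y\le\tau+1/\tau$ therefore has probability at least $c/\tau$.

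On that event $f(Y)\ge1/2$. Since $\sum_i\log\cosh(\tau u_i)=\tau^2/2+O(\tau^4\zeta^2)$, changing back to the uniform law gives
$$\omega\ge\frac{c\,e^{-\tau^2/2}}{\tau}=\frac{c\,k^9}{\tau m}.\tag{6.5}$$

*Step 2: moments on the cube.* Let $E_f$ denote expectation under the density $f(Y)/\omega$, and put $\beta=E_fY$. Jensen's inequality, the bound $f(y)\le e^{2\tau(y-\tau)}$ and (6.5) give
$$e^{\tau(\tau-\beta)}\le E_fe^{\tau(\tau-Y)}\le\frac{Ee^{\tau(Y-\tau)}}\omega\le\frac{e^{-\tau^2/2}}\omega=O(\tau).$$
Hence $\beta\ge\tau-O(\tau^{-1}\log\tau)$, and $\beta^2\ge2L-c\log L$.

Write $\epsilon_I=\prod_{i\in I}\epsilon_i$. Let $Y_I$ be obtained from $Y$ by replacing the $\epsilon_i$, $i\in I$, with independent uniform variables on $[-1,1]$. Integrating in these variables shows that
$$E[\epsilon_If(Y)]=\Big(\prod_{i\in I}u_i\Big)\,Ef^{(|I|)}(Y_I).$$
For $|I|\le3$, one has $|Y_I-Y|\le6\zeta$. The bounds on the derivatives of $f$ then yield
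$$E_f\epsilon_I=O\big((\tau\zeta)^{|I|}\big),\qquad E_f\epsilon_i=u_i\{Ef'(Y)/\omega+O(\tau^2\zeta)\}.$$
Multiplying the second relation by $u_i$ and summing gives $\beta=Ef'(Y)/\omega+O(\tau^2\zeta)$. Since $\tau\zeta=O(L/\sqrt k)$,
$$E_f\epsilon_I=O\big((L/\sqrt k)^{|I|}\big),\qquad E_f\epsilon_i=\beta u_i+O(L^2/k).\tag{6.6}$$

*Step 3: transfer to $V$.* Draw $a_1,\dots,a_k$ independently and uniformly from $W$, and set $\epsilon(s)=(\chi_{a_i}(s))_{i\le k}$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. The vectors $\epsilon(s)$, $s\in W\setminus\{0\}$, are therefore uniform on the cube and pairwise independent. It follows that
$$S_I=\frac1{m-1}\sum_{s\in W\setminus\{0\}}\epsilon_I(s)\,f(u^t\epsilon(s))$$
has mean $\omega E_f\epsilon_I$ and variance at most $\omega/(m-1)$.

There are at most $k^3$ sets $I$ with $0\le|I|\le3$. By Chebyshev's inequality and (6.5),
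$$|S_I-\omega E_f\epsilon_I|\le\omega/k^2\quad\text{for all these }I,\tag{6.7}$$
except with probability at most $k^7/\{(m-1)\omega\}=O(1/k)$, uniformly in $z\in Z_0$.

The $a_i$ are distinct with probability at least $1-k^2/m>1/2$. By Fubini's theorem and Markov's inequality, distinct $a_i$ can thus be fixed so that the set $Z$ of those $z\in Z_0$ satisfying (6.7) has probability $1-O(1/k)$.

For $z\in Z$, set
$$\pi_s=\frac mN\,\frac{f(u^t\epsilon(s))}{(m-1)S_\emptyset}$$
if the coordinate projection of $s$ on $W$ is nonzero, and $\pi_s=0$ otherwise. This is a probability vector depending only on that projection, so $\hat\pi$ vanishes outside $W$. By (6.5) and (6.7), $\max_s\pi_s=O(1/k)$. Finally,
$$\hat\pi\Big(\sum_{i\in I}a_i\Big)=\frac{S_I}{S_\emptyset}=E_f\epsilon_I+O(k^{-2}),$$
and (6.6) gives (ii) and (iii). □

**Proof of Theorems 2 and 4:** Take $P$ from Section 4, and extend the $v_a$ by zeros to $\mathbb R^p$. Let $\Phi(x)$ be the influence function of $C$ for Theorem 2, and that of $R$ for Theorem 4. Let $\Phi^0(x)$ be its classical counterpart. Assume that $\gamma_{PC}\le\Gamma$ and that $\gamma=\gamma_E$ is finite.

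For $a,b\in V$, put $\hat\Phi(a,b)=v_a^t\Phi v_b/N$. Then $\Phi_{rs}=\sum_{a,b}\hat\Phi(a,b)\chi_a(r)\chi_b(s)$ for $r,s\in V$. In both cases $E(\Phi^0_{rs})^2\le1+P_{rs}^2$. The definition of $\gamma$ and Parseval's identity therefore give, for every $x$,
$$|\Phi_{rs}|\le\gamma(1+P_{rs}^2)^{1/2},\qquad\sum_{a,b}\hat\Phi(a,b)^2=N^{-2}\sum_{r,s\in V}\Phi_{rs}^2\le2\gamma^2.\tag{6.8}$$
By (2.4), the assumption on the principal components gives
$$|\hat\Phi(a,b)|\le\Gamma\,\{E\hat\Phi^0(a,b)^2\}^{1/2}.\tag{6.9}$$

The scores $\xi_a=v_a^tx/\sqrt{N\kappa_a}$ are independent and standard normal, and $x_s=\sum_a\sqrt{\kappa_a}\,\xi_a\chi_a(s)$. In the correlation case, (3.1) yields
$$\hat\Phi^0(a,b)=\sqrt{\kappa_a\kappa_b}\,(\xi_a\xi_b-\delta_{ab})-\tfrac12(\kappa_a+\kappa_b)D_{a+b},\tag{6.10}$$
where
$$D_e=\frac1N\sum_{s\in V}(x_s^2-1)\chi_e(s)=\sum_a\sqrt{\kappa_a\kappa_{a+e}}\,(\xi_a\xi_{a+e}-\delta_{e0}),\qquad ED_e^2=2\sum_a\kappa_a\kappa_{a+e}\le2.$$
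In the covariance case, (6.10) holds without its last term.

From here on, $z=(\xi_{a_1},\dots,\xi_{a_k})^t$ is the vector of factor scores. The proof compares two bounds on the expectation of
$$H(x)=\sum_{i\ne j}\hat\Phi(a_i,a_j)\,z_iz_j.$$

*Step 1: the lower bound.* By regularity and the chain rule, $\Phi-\Phi^0$ is orthogonal to quadratic forms. So $EH$ can be computed from (6.10). For $a\ne b$, the expectation $E[\hat\Phi^0(a,b)\xi_a\xi_b]$ equals $\sqrt{\kappa_a\kappa_b}$ in the covariance case, and $\sqrt{\kappa_a\kappa_b}\,(1-\kappa_a-\kappa_b)$ in the correlation case. By (4.1),
$$EH\ge(1-\eta)(k-1)(1-2/k)\ge(1-\eta)(k-3).\tag{6.11}$$

*Step 2: an average of entries.* Fix $x$ with $z\in Z$, and take $\pi$ and $\beta$ from Lemma 4. Consider
$$U=\sum_{r,s\in V}\pi_r\pi_s\Phi_{rs}=\sum_{a,b\in W}\hat\Phi(a,b)\,\hat\pi(a)\hat\pi(b).\tag{6.12}$$
One has
$$\sum_{r,s}\pi_r\pi_sP_{rs}^2=\sum_{a,b\in V}\kappa_a\kappa_b\,\hat\pi(a+b)^2.$$
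By (iii), the terms with $a,b\in\Lambda$ contribute at most $1/k+O(L^4/k^2)$. By (4.1), Parseval's identity and (i), the remaining terms contribute at most
$$\frac{4\eta}N\sum_e\hat\pi(e)^2=4\eta\sum_s\pi_s^2=O(1/k).$$
The first part of (6.8) now gives
$$|U|\le\gamma\{1+O(1/k)\}.\tag{6.13}$$

*Step 3: comparison of $U$ with $H$.* Split the pairs $(a,b)\in W^2$ into three classes:

* $\mathcal A$ contains the pairs of distinct elements of $\Lambda$.
* $\mathcal B$ contains the other pairs which have at least one member in $\Lambda$ and satisfy $a+b\in\Lambda+\Lambda$. Note that $0\in\Lambda+\Lambda$.
* $\mathcal C$ contains the rest.

On $\mathcal A$, properties (ii) and (iii) give
$$\hat\pi(a_i)\hat\pi(a_j)=\beta^2z_iz_j/\|z\|^2+O(L^3k^{-3/2}).$$
By the Cauchy–Schwarz inequality and (6.8), this class contributes $\beta^2H/\|z\|^2+O(\gamma L^3/\sqrt k)$ to (6.12).

Up to order, a pair in $\mathcal B$ is either $(a_i,a_i)$, or $(a_i,a_i+a_j+a_l)$ with $i,j,l$ distinct. By (iii),
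$$\sum_{\mathcal B}\hat\pi(a)^2\hat\pi(b)^2=O\Big(k\,\frac{L^4}{k^2}+k^3\,\frac{L^8}{k^4}\Big)=O\Big(\frac{L^8}k\Big).$$
This class therefore contributes $O(\gamma L^4/\sqrt k)=O(\gamma/L)$.

A pair in $\mathcal C$ has at least one member outside $\Lambda$. So the first term of (6.10) has standard deviation at most $\sqrt{2\kappa_a\kappa_b}\le2\sqrt{\eta/N}$. For the last term there are two cases.

* If both members lie outside $\Lambda$, its standard deviation is at most $2\sqrt2\,\eta/N$.
* Otherwise $e=a+b\notin\Lambda+\Lambda$. Every product $\kappa_{a'}\kappa_{a'+e}$ then has a factor below $2\eta/N$, so that $ED_e^2\le(4\eta/N)\sum_{a'}(\kappa_{a'}+\kappa_{a'+e})=8\eta/N$.

In either case, (6.9) gives $|\hat\Phi(a,b)|\le5\Gamma\sqrt{\eta/N}\le10\,\Gamma\sqrt{\eta/p}$. The class has at most $q^2$ pairs, and $|\hat\pi|\le1$. By the definition of $q$, it contributes at most 10 in absolute value.

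Put $\beta_0^2=2L-c\log L$, with $c$ as in Lemma 4. Combining the three classes with (6.13) shows that
$$|H(x)|\le\frac{\|z\|^2}{\beta_0^2}\,\big[\gamma\{1+O(1/L)\}+10\big]\qquad\text{whenever }z\in Z.\tag{6.14}$$

*Step 4: the upper bound.* For every $x$, (6.8) gives $|H|\le\sqrt2\,\gamma\|z\|^2$. Hence
$$E\big[|H|\,1\{z\notin Z\}\big]\le\sqrt2\,\gamma\,\{k(k+2)\Pr(z\notin Z)\}^{1/2}=O(\gamma\sqrt k)=O(\gamma kL^{-5}).$$
Add this to the expectation of (6.14) and compare with (6.11). The result is
$$\gamma\{1+O(1/L)\}+10\ge(1-\eta)(1-3/k)\,\beta_0^2.$$
Since $\eta\le1/2$ and $\log q-\log4\le L\le\log q$, it follows that $\gamma\ge(1-\eta)(2\log q-c\log\log q)$ for $q\ge q_0$. □
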